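# Ridge regression with arbitrary bounded covariates: estimating the attainable error below the learning threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the number of observations needed to estimate the optimal value of a population ridge regression problem. For regularization strength $\lambda$ and accuracy $\varepsilon$, that number is of order $\varepsilon^{-2}+\log^2(1/\varepsilon)/(\lambda\log(1/\lambda))$, whereas finding a predictor that approaches the value requires at least of order $1/\lambda$ observations. The covariates are only assumed to be bounded. Their dimension and covariance are arbitrary and no linear model is postulated. We ask for fourth moments of the response and of the ridge residual, and we show that the result fails without the latter. As a consequence, linear functions of norm at most $B$ can be tested under an arbitrary distribution on the unit ball with $\Theta(B^2/\log B)$ random examples, fewer than learning requires.

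## 1 Introduction

It is sometimes possible to estimate how well linear predictors can fit a distribution from a sample that is too small to find a good one. Dicker [4] and Verzelen and Gassiat [17] established this for Gaussian covariates with known covariance. Kong and Valiant [9] did so for unknown covariance $\Sigma$, when the covariates are a linear image of independent variables and the response is a linear function of norm $B$ plus independent noise. Their estimator of degree $k$ has bias of order $\|\Sigma\|B^2/k^2$ and a variance bound that grows with the dimension. They left open the case of unknown covariance together with an arbitrary response, remarking that some additional hypothesis is probably needed, and they listed heavy-tailed spectra among the limitations of the method. Kernel regression combines these difficulties: the model is misspecified, the features are dependent and infinitely many, their kurtosis can be unbounded, and $\|\Sigma\|B^2$ is large.

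We solve this problem for bounded covariates. Our target is the optimal value $V_\lambda$ of the population ridge objective, which is well defined however singular $\Sigma$ may be. We prove that the sample complexity of estimating it within $\varepsilon$ is

$$\Theta\left(\frac1{\varepsilon^2}+\frac{\log^2(1/\varepsilon)}{\lambda\log(1/\lambda)}\right)$$

for all $\lambda\le 1/2$ and all $\varepsilon$ below a universal constant. For instance, with $N=1/\lambda$ observations every learner has a constant worst-case excess objective, yet $V_\lambda$ can be estimated within $e^{-c\sqrt{\log N}}$. The additional hypothesis concerns a single scalar variable, the population ridge residual. Without it, at least of order $1/(\lambda\varepsilon^2)$ observations are necessary. The saving over learning is smaller than the polynomial one available in the model of [9], and our lower bound shows that this is unavoidable.

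A second contribution concerns distribution-free testing from random examples. Such testing is easier than learning for functions of bounded support [5, 6], but many natural classes allow at most a logarithmic saving [2], and halfspaces allow none [3]. Unconstrained linear models cannot be falsified under Gaussian designs whose dimension is much larger than the sample size [11]. We show that linear functions of norm at most $B$ can be tested with $\Theta(B^2/\log B)$ examples, while learning them takes $\Omega(B^2)$. The same sample size is necessary and sufficient for estimating the noise level in a heteroscedastic linear model.

Several ingredients come from earlier work. When the covariates are basis vectors, the problem is one of estimating a functional of a discrete distribution, where logarithmic savings go back to [16]. The shape of our rate, the Chebyshev approximation and the moment matching lower bound follow the work of Wu and Yang on support size [18]. Polynomials in $\Sigma$ are used in [9], Neumann series around a pilot Gram matrix in [10], products of independent estimates in [12], and iterate averaging in [13]. Expansions around the population ridge solution, with hypotheses on its residual, appear in [7, 8]. The new ingredient handles rare covariates of high leverage, which can give the usual unbiased estimators a variance of order one. We remove the regions that contain them, and replace the unknown law on those regions by the points of a reserved Poisson sample.

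Section 2 describes the estimator and states the main results. Section 3 treats norm constraints and testing. The proofs are collected in Section 4.

**Notation and conventions.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For a random scalar, vector or matrix we write $\|U\|_r=(\mathrm E\|U\|_F^r)^{1/r}$. The integral of $f$ against a measure $Q$ is $Q[f]$, the unit mass at $a$ is $\delta_a$, and $e_1,e_2,\dots$ are the canonical basis vectors. $T_k$ is the Chebyshev polynomial of degree $k$. The letters $c,C$ denote positive universal constants that may change between occurrences. In upper bounds, $N$ exceeds a universal constant. Estimators may be randomized.

**Glossary of symbols.** $N$ is the sample size, $p$ the dimension and $P$ the law of $(x,y)$.

- $\Sigma=\mathrm E[xx^\top]$ and $b=\mathrm E[yx]$.
- $F_\lambda$ and $D_\lambda$ are the primal and dual ridge objectives, and $V_\lambda$ is their common optimal value.
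- $w_\lambda$ is the population ridge coefficient and $r_\lambda$ its residual.
- $\theta=1/100$, $\ \tau=C_0\log N/N$ and $m=\lfloor N/(20\log N)\rfloor$, where the universal constant $C_0$ is fixed in Section 4.1.

## 2 The ridge value and its estimator

### 2.1 The setup

We observe $N$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$. The following hypothesis is always in force.

**(A1)** *$\|x\|\le1$ almost surely and $\mathrm E[y^4]\le1$.*

**The ridge problem.** Let $F_\lambda(w)=\mathrm E(y-w^\top x)^2+\lambda\|w\|^2$. For $\lambda>0$ its minimizer is $w_\lambda=(\Sigma+\lambda I)^{-1}b$, and

$$V_\lambda=\min_wF_\lambda(w)=\mathrm E[y^2]-b^\top(\Sigma+\lambda I)^{-1}b\in[0,1].$$

**The residual.** Put $r_\lambda=y-w_\lambda^\top x$. We state explicitly when we use the next hypothesis, in which $K\ge1$.

**(A2)** *$\|r_\lambda\|_4\le K$.*

This is the moment that one would need to evaluate $F_\lambda(w_\lambda)$ by a sample mean at rate $N^{-1/2}$ if $w_\lambda$ were known.

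**The dual problem.** For a square integrable function $h(x,y)$ define

$$D_\lambda(h)=\mathrm E[y^2]-\mathrm E[h^2]-\lambda^{-1}\|\mathrm E[(y-h)x]\|^2 .$$

Expanding the squares gives

$$F_\lambda(w)-D_\lambda(h)=\mathrm E(w^\top x-h)^2+\lambda\|w-\lambda^{-1}\mathrm E[(y-h)x]\|^2.$$

Hence $D_\lambda(h)\le V_\lambda\le F_\lambda(w)$, with equalities for $w=w_\lambda$ and $h=w_\lambda^\top x$.

### 2.2 The estimator

All the subsamples below are disjoint, and a *batch* is a subsample of size $m$.

**Preconditioning.** Let $\mu=\max(\lambda,\tau)$, and let $\widehat\Sigma$ be the average of $xx^\top$ over a pilot sample of size $\lfloor N/4\rfloor$. Set

$$A=(1-\theta/8)^{-1}(\widehat\Sigma+\mu I),\qquad z=A^{-1/2}x,\qquad\Gamma=\mu A^{-1}.$$

**The case $\lambda\ge\tau$.** Let $J_0=\lceil\log N\rceil$ and $v_0=0$. Using batches $\mathcal B_1,\dots,\mathcal B_{2J_0}$, compute

$$v_j=v_{j-1}+\frac1m\sum_{\mathcal B_j}z\,(y-z^\top v_{j-1})-\Gamma v_{j-1},\qquad \bar v=\frac1{J_0}\sum_{j=J_0+1}^{2J_0}v_j .$$

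Obtain $\bar v'$ in the same way from $2J_0$ other batches. The estimator $\widehat V_\lambda$ is $\bar v^\top\Gamma\bar v'$ plus the average of $(y-z^\top\bar v)(y-z^\top\bar v')$ over $\lfloor N/4\rfloor$ further observations.

**The case $\lambda<\tau$.** Put

$$J=\lfloor\tfrac1{16}\log_2N\rfloor,\qquad k=\lceil\tfrac1{300}\log N\rceil,\qquad \ell_j=2^J8^j,\qquad n=N/8 .$$

Reserve a Poisson$(n)$ number of observations and let $\Pi$ be their counting measure. If that number exceeds $N/4$, output zero. Let $S=\sum_{l<k}e_le_{l+1}^\top$ be the $k\times k$ shift matrix.

Start from the $p\times k$ matrix $W_0=0$ and from the whole sample space $\Omega_0$. For $j=1,\dots,J$ set

$$\begin{aligned}
f_{j-1}&=y\,e_1-\mathbf 1_{\Omega_{j-1}}W_{j-1}^\top z,\\
W_j&=W_{j-1}+\frac1m\sum_{\mathcal B_j}zf_{j-1}^\top-\Big(\Gamma+\frac1n\Pi\big[\mathbf 1_{\Omega_{j-1}^c}zz^\top\big]\Big)W_{j-1}+\frac\theta2\,\Gamma W_{j-1}S,\\
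\Omega_j&=\Omega_{j-1}\cap\{\|W_j^\top z\|\le\ell_j\}.
\end{aligned}\tag{2.1}$$

Let $\widehat u\in\mathbb R^k$ and $\widehat s$ be the averages of $yW_J^\top z$ and $y^2$ over one more batch. Nothing so far depends on $\lambda$. With $\kappa=1-\lambda/\tau$, define the polynomial

$$q(v)=\frac{1-T_k(2v-1)/T_k(2/\kappa-1)}{1-\kappa v}=\sum_{l=0}^{k-1}q_lv^l .\tag{2.2}$$

The estimator $\widehat V_\lambda$ is the projection onto $[0,1]$ of $\widehat s-\sum_{l=1}^kq_{l-1}200^{\,l-1}\widehat u_l$.

The vector $\widehat u$ estimates rescaled Taylor coefficients of a ridge value at the strength $\tau$, and $q$ extrapolates from $\tau$ down to $\lambda$. Extrapolation multiplies errors by $e^{O(k)}$, so the coefficients must be accurate to a power of $N$. The sets $\Omega_j$ exclude the points that would prevent this. Discarding those points altogether could make the problem ill-conditioned, and the term containing $\Pi$ restores their contribution.

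### 2.3 The properties of the estimator

Above the threshold $\tau$ the estimator attains the parametric rate.

**Proposition 2.1.** *If $\lambda\ge\tau$ and (A2) holds, then $|\widehat V_\lambda-V_\lambda|\le CK^2N^{-1/2}$ with probability at least $9/10$.*

Below the threshold, the coefficients associated with $P$ itself may be impossible to estimate. The next result shows that $\widehat u$ is accurate for another measure, which is close to $P$ on every fixed function with a moderate fourth moment.

**Proposition 2.2.** *In the construction for $\lambda<\tau$ there is a random nonnegative measure $Q$ with the following property. Put $\widetilde\Sigma=Q[xx^\top]$. For each fixed $h$ with $\|h\|_4\le K$, with probability at least $1-CN^{-1/40}$:*

**(i)** *$\big|\widehat u_l-(\tau/200)^{l-1}\,b^\top(\widetilde\Sigma+\tau I)^{-l}b\big|\le N^{-1/20}$ for $l=1,\dots,k$;*

**(ii)** *$\|(\widetilde\Sigma+\tau I)^{-1/2}(Q-P)[hx]\|\le KN^{-1/60}$ and $|(Q-P)[h^2]|\le K^2N^{-1/4}$.*

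This yields a two-sided bound that does not use (A2). The estimator does not know $w$, $h$ or $K$.

**Theorem 2.3.** *Let $K\ge1$, and fix $w$ and $h$ with $\|w^\top x\|_4\le K$ and $\|h\|_4\le K$. With probability at least $1-CN^{-1/40}$, simultaneously for all $\lambda\in(0,\tau)$,*

$$D_\lambda(h)-CK^2e^{-c\sqrt{\lambda N\log N}}\ \le\ \widehat V_\lambda\ \le\ F_\lambda(w)+CK^2e^{-c\sqrt{\lambda N\log N}} .$$

The *sample complexity* of a problem is the least $N$ such that, in every dimension $p$, some procedure succeeds with probability at least $2/3$ under every admissible law. Our main result is the following.

**Theorem 2.4.** *Let $N^*$ be the sample complexity of estimating $V_\lambda$ within $\varepsilon$ under (A1) and (A2). There are universal constants $c,\varepsilon_0>0$, and a constant $C_K$ depending only on $K$, such that for all $0<\lambda\le1/2$ and $0<\varepsilon\le\varepsilon_0$,*

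$$c\left(\frac1{\varepsilon^2}+\frac{\log^2(1/\varepsilon)}{\lambda\log(1/\lambda)}\right)\le N^*\le C_K\left(\frac1{\varepsilon^2}+\frac{\log^2(1/\varepsilon)}{\lambda\log(1/\lambda)}\right).$$

*The estimator $\widehat V_\lambda$ attains the upper bound. The lower bound holds even if $|y|\le1$ and $|r_\lambda|\le1$.*

**Remark 2.5.** The estimator works in the span of the observed covariates and uses polynomially many arithmetic operations given their Gram matrix. The results hold in any separable Hilbert space, and hence for bounded kernels with separable feature space. Indeed, finite dimension is used only in Lemma 4.1, whose bound passes to the limit along finite rank projections. Our constants are far too large for practical use.

### 2.4 Examples

▶ **Example A. Categorical covariates.** Let $x=e_j$ with probability $p_j$, and in that case let $y=\sigma_j\in\{-1,1\}$. The $j$th coordinate of $w_\lambda$ is $\sigma_jp_j/(p_j+\lambda)$, so $|r_\lambda|\le1$ and

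$$V_\lambda=\sum_j\frac{\lambda p_j}{p_j+\lambda}.\tag{2.3}$$

Take $1/\lambda$ categories of mass $\lambda$ with independent random signs. Then $F_\lambda(w)-V_\lambda=2\lambda\|w-\sigma/2\|^2$, and each unobserved category contributes at least $\lambda/2$ in expectation. Every learner therefore has expected excess objective at least $(1-\lambda)^N/2$ for some choice of signs. ◀

▶ **Example B. A rare point of high leverage.** This example, in the spirit of [14], shows that (A2) cannot be omitted. Let $p=1$, $\lambda\le1/2$ and $s\in[1/2,1]$. Give mass $1/2$ to $(\sqrt\lambda,1)$, mass $s\lambda$ to $(1,0)$, and the rest to $(0,0)$. Then $V_\lambda=\frac12-\frac1{6+4s}$, and $\mathrm E[r_\lambda^4]$ is of order $1/\lambda$.

For $\varepsilon\le1/150$, the values at $s=1/2$ and $s=1/2+75\varepsilon$ differ by at least $3\varepsilon$. The chi-square divergence between the two laws is at most $C\lambda\varepsilon^2$. Under (A1) alone, estimation thus requires $c/(\lambda\varepsilon^2)$ observations. ◀

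## 3 Norm constraints: optimal error, noise level and testing

Let $L_B=\min_{\|w\|\le B}\mathrm E(y-w^\top x)^2$, and let $w_B$ be a minimizer. The freedom to choose $w$ and $h$ in Theorem 2.3 gives the following results. The last two need no hypothesis on a residual. In the testing problem we measure distance in $L^1$, as in [1].

**Theorem 3.1.** *Fix $K\ge1$ and $0<\varepsilon\le\varepsilon_0$. For all sufficiently large $B$, each of the following problems has, under (A1), sample complexity between $cB^2/\log B$ and $C_{\varepsilon,K}B^2/\log B$.*

**(i)** *Estimate $L_B$ within $\varepsilon$, given that $\|y-w_B^\top x\|_4\le K$.*

**(ii)** *Estimate $\mathrm E[\operatorname{Var}(y\mid x)]$ within $\varepsilon$, given that $\mathrm E[y\mid x]=w^\top x$ for some $\|w\|\le B$.*

**(iii)** *Distinguish the case in which $y=w^\top x$ almost surely for some $\|w\|\le B$ from the case in which $\mathrm E|y-w^\top x|\ge\varepsilon$ for all $\|w\|\le B$.*

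We do not determine the optimal dependence on $\varepsilon$ in this theorem.

▶ **Example A (continued).** With $p=\lfloor B^2\rfloor$ equally likely categories, $y$ is a linear function of norm at most $B$. For random signs, every learner has expected absolute error at least $(1-1/p)^N$. Learning therefore takes $\Omega(B^2)$ examples, and testing is strictly easier. ◀

## 4 Appendices

### 4.1 Two auxiliary lemmas

We use the following form of the matrix Bernstein inequality [15, Theorem 7.7.1]. Let $Y$ be a sum of independent centered symmetric matrices of norm at most $L$. Suppose that $\mathrm E[Y^2]\preceq U$, and put $v=\|U\|$. Then, for $t\ge\sqrt v+L/3$,

$$\Pr(\lambda_{\max}(Y)\ge t)\le\frac{4\operatorname{trace}U}{v}\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$

**Lemma 4.1.** *Let $C_0$ be large enough, let $\mu\ge\tau$, and let $\widehat\Sigma$ be computed from $N_0\ge N/16$ observations. With probability at least $1-CN^{-3}$,*

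$$\|(\Sigma+\mu I)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\mu I)^{-1/2}\|\le\theta/32 .$$

*Proof.* The vector $a=(\Sigma+\mu I)^{-1/2}x$ satisfies $\|a\|^2\le1/\tau$ and $\mathrm E[aa^\top]\preceq I$. The matrix $Y$ in the statement has summands of norm at most $L=1/(\tau N_0)$, and $\mathrm E[Y^2]\preceq L\,\mathrm E[aa^\top]$. Raising the largest eigenvalue of $\mathrm E[aa^\top]$ to one gives a matrix $U$ with $v=L$ and $\operatorname{trace}U/v\le1+1/\tau$. Apply the inequality to $Y$ and $-Y$, using $1/L\ge C_0\log N/16$. ■

We fix $C_0$ so that the lemma holds and $1/\tau\le\theta^2m/2$. Define

$$g=\mathrm E[yz],\qquad H=\mathrm E[zz^\top]+\Gamma=A^{-1/2}(\Sigma+\mu I)A^{-1/2}.$$

In Sections 4.1–4.3 we condition on a pilot sample for which the conclusion of Lemma 4.1 holds. Then

$$(1-\theta/4)I\preceq H\preceq I,\qquad\|z\|^2\le\theta^2m/2.\tag{4.1}$$

It follows that $\mathrm E[zz^\top]\preceq I$, $\|\Gamma\|\le1$ and $\|g\|\le1$. For every deterministic matrix $U$ we also have

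$$\|U^\top z\|_2\le\|U\|_F,\qquad\|U^\top z\|_4\le m^{1/4}\|U\|_F.\tag{4.2}$$

We write $z'$ for the preconditioned covariate of an extra observation, independent of everything else. Inside a norm $\|\cdot\|_r$, functions on the sample space are evaluated at that observation, and the expectation covers all the remaining randomness.

**Lemma 4.2.** *Let $f$ be a vector valued function, and let $\xi=\frac1m\sum_{\mathcal B}zf^\top-\mathrm E[zf^\top]$ for a batch $\mathcal B$. Let $\|M\|\le1$ and $\|v\|\le1$. Then:*

**(a)** *$\|(M\xi)^\top z'\|_4\le\theta\|f\|_4$.*

**(b)** *$\|\xi^\top v\|_2\le m^{-1/4}\|f\|_4$.*

**(c)** *If $f,f'$ are scalar and $\xi'$ is formed from $f'$ and an independent batch, then $\|\xi'^\top M\xi\|_2\le m^{-1/2}\|f\|_4\|f'\|_4$.*

*Proof.* Put $\rho=\theta^2/2$ and $\chi=(z'^\top Mz)^2/m$. By (4.1), $\chi\le\rho^2m$, and the expectation of $\chi$ over either argument is at most $\rho$.

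Independent identically distributed centered vectors satisfy

$$\mathrm E\Big\|\sum_{i\le m}U_i\Big\|^4\le m\,\mathrm E\|U_1\|^4+3m^2(\mathrm E\|U_1\|^2)^2.$$

Centering does not increase a second moment and multiplies a fourth moment by at most $16$. Conditioning on $z'$, we obtain

$$\mathrm E\|(M\xi)^\top z'\|^4\le\frac{16}m\mathrm E[\chi^2\|f\|^4]+3\,\mathrm E\big[(\mathrm E[\chi\|f\|^2\mid z'])^2\big],$$

where $f$ is evaluated at the observation with covariate $z$. The first term is at most $16\rho^3\|f\|_4^4$. By Cauchy–Schwarz, $(\mathrm E[\chi\|f\|^2\mid z'])^2\le\rho\,\mathrm E[\chi\|f\|^4\mid z']$, so the second is at most $3\rho^2\|f\|_4^4$. Since $16\rho^3+3\rho^2\le\theta^4$, part (a) follows.

For (b), use $\mathrm E\|\xi^\top v\|^2\le m^{-1}\|v^\top z\|_4^2\|f\|_4^2$ and (4.2). For (c), the second moment is at most

$$m^{-1}\mathrm E[\chi f^2f'^2]\le m^{-1}\big(\mathrm E[\chi f^4]\,\mathrm E[\chi f'^4]\big)^{1/2}\le m^{-1}\|f\|_4^2\|f'\|_4^2.\qquad■$$

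By conditioning and Jensen's inequality, the lemma also applies when the functions, $M$ and $v$ are random and independent of the batches involved.

### 4.2 Proof of Proposition 2.1

Let $v^*=H^{-1}g=A^{1/2}w_\lambda$, which has norm at most $2$, and let $\eta_j=v_j-v^*$. Then

$$\eta_j=(I-H)\eta_{j-1}+\xi_j,$$

where $\xi_j$ is the variable of Lemma 4.2 for the batch $\mathcal B_j$ and the function $r_\lambda-\eta_{j-1}^\top z$. Put $s_j=\|\eta_j^\top z'\|_4$. Unrolling the recursion and using (4.2) and Lemma 4.2(a), we get

$$s_j\le2\theta^jm^{1/4}+\sum_{i=1}^j\theta^{j-i+1}(K+s_{i-1}).$$

Induction gives $s_j\le K+4m^{1/4}3^{-j}$.

The averaged error has the form $\bar\eta=\bar v-v^*=\eta^\circ+\sum_{i\le2J_0}M_i\xi_i$. Here $\eta^\circ$ and the matrices $M_i$ are deterministic, with

$$\|\eta^\circ\|\le2\theta^{J_0}\le2/N,\qquad\|M_i\|\le\frac2{J_0}\theta^{(J_0+1-i)_+}.$$

Since $3^{-J_0}\le1/N$, we have $\|M_i\|(K+s_{i-1})\le CK/J_0$. Lemma 4.2(a) then gives $\|\bar\eta^\top z'\|_4\le CK$. Also $\|\bar\eta\|_2\le CK$, because $\|\xi_i\|_2\le K+s_{i-1}$ by (4.1). The same bounds hold for the independent copy $\bar\eta'=\bar v'-v^*$.

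Given $\bar v$ and $\bar v'$, the mean of $\widehat V_\lambda$ is

$$\mathrm E[y^2]-g^\top(\bar v+\bar v')+\bar v^\top H\bar v'=V_\lambda+\bar\eta^\top H\bar\eta' .$$

By Cauchy–Schwarz, its conditional variance has expectation at most $CK^4/N$.

In $\bar\eta^\top H\bar\eta'$, the terms containing $\eta^\circ$ have $L^2$ norm at most $CK/N$. The terms $\xi_i^\top M_i^\top HM_{i'}\xi'_{i'}$ are orthogonal in $L^2$, since $(\xi_i)$ and $(\xi'_i)$ are independent martingale difference sequences. By Lemma 4.2(c), their sum has second moment at most

$$(2J_0)^2m^{-1}(CK/J_0)^4\le CK^4/N.$$

Markov's inequality and Lemma 4.1 finish the proof. ■

### 4.3 Proof of Proposition 2.2

We may suppose that the reserve is drawn from an unlimited supply of observations, which changes probabilities by at most $e^{-cN}$. Then $\Pi$ is a Poisson process of intensity $nP$.

**Step 1. The measures $Q_j$.** Let $\mathcal G_j$ be generated by the first $j$ batches and the restriction of $\Pi$ to $\Omega_j^c$. Let $\mathcal F_j$ be generated by $\mathcal G_{j-1}$ and $\mathcal B_j$. By (2.1), $W_j$ and $\Omega_j$ are $\mathcal F_j$-measurable. Put $R_j=\Omega_{j-1}\setminus\Omega_j$.

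Given $\mathcal G_j$, the restriction of $\Pi$ to $\Omega_j$ is Poisson of intensity $nP|_{\Omega_j}$ and independent of the later batches. This is a finite version of the stopping set property [19], and it follows by induction. Indeed, given $\mathcal F_j$, the disjoint sets $R_j$ and $\Omega_j$ are fixed subsets of $\Omega_{j-1}$, so the restrictions of $\Pi$ to them are independent Poisson processes.

Define

$$Q_j=P|_{\Omega_j}+n^{-1}\Pi|_{\Omega_j^c},\qquad H_j=Q_j[zz^\top]+\Gamma,\qquad Q=Q_{J-1}.$$

For every fixed integrable function $\varphi$ we then have

$$Q_j[\varphi]=\mathrm E\big[n^{-1}\Pi[\varphi]\ \big|\ \mathcal G_j\big].\tag{4.3}$$

In particular $H_j=\mathrm E[\widehat H\mid\mathcal G_j]$, where $\widehat H=n^{-1}\Pi[zz^\top]+\Gamma$.

The number of points of $\Pi$ lies within a factor $1\pm\theta/32$ of $n$, except with probability $Ce^{-cN}$. Conditioning on that number and using Lemma 4.1 with $A\succeq\Sigma+\tau I$, we obtain $\Pr(\|\widehat H-H\|>\theta/8)\le CN^{-3}$. Moreover, $\mathrm E\|\widehat H-H\|_F^2=\mathrm E\|z\|^4/n\le N$.

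Doob's inequality for the submartingale $(\|H_j-H\|-\theta/8)_+$, followed by Cauchy–Schwarz, gives

$$\Pr\big(\max_j\|H_j-H\|>\theta/4\big)\le\frac8\theta\,\mathrm E(\|\widehat H-H\|-\theta/8)_+\le C/N .$$

Let $G_j$ be the indicator of $\{\max_{i\le j}\|I-H_i\|\le\theta/2\}$. It is $\mathcal G_j$-measurable and nonincreasing in $j$. We have $G_0=1$ and $\Pr(G_{J-1}=0)\le C/N$.

**Step 2. A decomposition of the iterates.** Define the linear maps $\mathcal M_jW=(I-H_j)W+\frac\theta2\Gamma WS$. The recursion (2.1) reads

$$W_j=ge_1^\top+\mathcal M_{j-1}W_{j-1}+\xi_j,$$

where $\xi_j$ is the variable of Lemma 4.2 for $\mathcal B_j$ and $f_{j-1}$.

When $G_j=1$, the power $\mathcal M_j^l$ is a sum of maps $W\mapsto MWS^a$ in which the norms $\|M\|$ add up to at most $\theta^l$. Hence $\mathcal M_j$ contracts the Frobenius norm by the factor $\theta$, and Lemma 4.2(a) gives

$$\|G_{i-1}(\mathcal M_{i-1}^l\xi_i)^\top z'\|_4\le\theta^{l+1}\|G_{i-1}f_{i-1}\|_4.\tag{4.4}$$

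We propagate each $\xi_i$ by the map that was in force before its batch was drawn:

$$Z_j=\sum_{i=1}^j\mathcal M_{i-1}^{j-i}\xi_i,\qquad\overline W_j=W_j-Z_j,\qquad\Delta_j=\overline W_j-\overline W_{j-1}.$$

Substitution yields

$$\overline W_{j+1}=ge_1^\top+\mathcal M_j\overline W_j+\zeta_j,\qquad\zeta_j=\sum_{i=1}^j\sum_{l=i}^j(\mathcal M_l-\mathcal M_{l-1})\mathcal M_{i-1}^{j-i}\xi_i.\tag{4.5}$$

Therefore $\Delta_1=ge_1^\top$ and, for $j\ge1$,

$$\Delta_{j+1}=\mathcal M_j\Delta_j+(\mathcal M_j-\mathcal M_{j-1})\overline W_{j-1}+\zeta_j-\zeta_{j-1}.\tag{4.6}$$

We track three quantities, with $a_0=\nu_0=0$:

$$a_j=\big\|G_{j-1}\mathbf 1_{\Omega_{j-1}}\min(\|W_j^\top z'\|,\ell_j)\big\|_4,\qquad\nu_j=\|G_{j-1}Z_j^\top z'\|_4,\qquad d_j=\|G_{j-1}\Delta_j\|_2 .$$

The definition of $\Omega_j$ implies

$$\|G_{j-1}\mathbf 1_{\Omega_j}W_j^\top z'\|_4\le a_j,\qquad\|G_{j-1}\mathbf 1_{R_j}\|_4\le a_j/\ell_j.\tag{4.7}$$

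Let $\varphi$ be an $\mathcal F_l$-measurable vector valued function. Given $\mathcal F_l$, the matrix $(Q_l-Q_{l-1})[z\varphi^\top]$ is a centered Poisson integral over $R_l$. Its conditional second moment is

$$n^{-1}P[\mathbf 1_{R_l}\|z\|^2\|\varphi\|^2]\le\theta^2P[\mathbf 1_{R_l}\|\varphi\|^2].$$

Hölder's inequality and (4.7) give

$$\big\|G_{l-1}(Q_l-Q_{l-1})[z\varphi^\top]\big\|_2\le\theta\,\frac{a_l}{\ell_l}\,\|G_{l-1}\mathbf 1_{\Omega_{l-1}}\varphi\|_4.\tag{4.8}$$

For $\varphi=U^\top z$, the left side equals $\|G_{l-1}(\mathcal M_l-\mathcal M_{l-1})U\|_2$.

**Step 3. The induction.** Let $\alpha_j=4\cdot2^{J/2}2^j$, so that

$$\alpha_j/\ell_j=4\cdot2^{-J/2}4^{-j},\qquad\alpha_j^2/\ell_j=16\cdot2^{-j}.$$

We claim that $a_j\le\alpha_j$ and $d_j\le2^{1-j}$ for $1\le j\le J$. We have $a_0=0$ and $d_1=\|g\|\le1$. Suppose that $a_i\le\alpha_i$ for $i<j$ and that $d_j\le2^{1-j}$.

For $i\le j$, (4.7) gives $\|G_{i-1}f_{i-1}\|_4\le1+a_{i-1}\le\alpha_i$. By (4.4), $\nu_i\le2\theta\alpha_i$ for $i\le j$.

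Now use $W_j=W_{j-1}+Z_j-Z_{j-1}+\Delta_j$. Since $\min(t,\ell)^4\le\ell^2t^2$ for $t\ge0$, the bounds (4.2) and (4.7) give

$$a_j\le a_{j-1}+\nu_j+\nu_{j-1}+\sqrt{\ell_jd_j}\le\Big(\frac12+3\theta+\frac{\sqrt2}4\Big)\alpha_j\le\alpha_j .$$

The matrix $\mathcal M_{i-1}^{j-i}\xi_i$ is $\mathcal F_l$-measurable for $l\ge i$. Thus (4.4) and (4.8) apply to every term of $\zeta_j$, and

$$\|G_j\zeta_j\|_2\le\sum_{i=1}^j\theta^{j-i+2}\alpha_i\sum_{l=i}^j\frac{\alpha_l}{\ell_l}\le\frac{64}3\theta^2\sum_{i=1}^j\theta^{j-i}2^{-i}\le\theta2^{-j}.\tag{4.9}$$

The same bound holds with $j-1$ in place of $j$. By (4.7) and (4.8),

$$\|G_{j-1}(\mathcal M_j-\mathcal M_{j-1})\overline W_{j-1}\|_2\le\theta\frac{\alpha_j}{\ell_j}(a_{j-1}+\nu_{j-1})\le16\theta2^{-j}.$$

For $j<J$, inserting these bounds in (4.6) gives $d_{j+1}\le(2+16+1+2)\theta2^{-j}\le2^{-j}$. This proves the claim.

**Step 4. Part (i).** Write $G=G_{J-1}$ and $\mathcal M=\mathcal M_{J-1}$. When $G=1$, let $W^*$ be the solution of $W^*=ge_1^\top+\mathcal MW^*$. Its $l$th column is $(\frac\theta2H_{J-1}^{-1}\Gamma)^{l-1}H_{J-1}^{-1}g$. Since $H_{J-1}=A^{-1/2}(\widetilde\Sigma+\tau I)A^{-1/2}$, the vector $u=W^{*\top}g$ has entries

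$$u_l=(\tau/200)^{l-1}\,b^\top(\widetilde\Sigma+\tau I)^{-l}b .$$

Let $\widehat g$ be the average of $yz$ over the last batch. Then

$$\widehat u-u=(\overline W_J-W^*)^\top g+Z_J^\top g+W_J^\top(\widehat g-g).$$

For the first term, (4.5) gives $\overline W_J-W^*=\mathcal M(\overline W_J-W^*)-\mathcal M\Delta_J+\zeta_{J-1}$. By the claim and (4.9),

$$\|G(\overline W_J-W^*)\|_2\le\frac{\theta d_J+\theta2^{1-J}}{1-\theta}\le2^{-J}.$$

For the second term, Lemma 4.2(b) gives

$$\|GZ_J^\top g\|_2\le m^{-1/4}\sum_{i\le J}\theta^{J-i}\alpha_i\le2\alpha_Jm^{-1/4}.$$

For the third, a deterministic matrix $U$ satisfies $\|U^\top(\widehat g-g)\|_2\le m^{-1/2}\|U^\top z\|_4$. Apply this conditionally to $\overline W_J$ and to $Z_J$. With (4.2) and $\|G\overline W_J\|_2\le\sum_jd_j\le2$, we get

$$\|GW_J^\top(\widehat g-g)\|_2\le2m^{-1/4}+\nu_Jm^{-1/2}.$$

Since $2^{-J}\le2N^{-1/16}$ and $\alpha_J\le4N^{3/32}$, we conclude that $\|G(\widehat u-u)\|_2\le CN^{-1/16}$. Markov's inequality proves (i).

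**Step 5. Part (ii).** As $Q_0=P$, summing (4.8) with $\varphi=h$ gives

$$\|G(Q-P)[hz]\|_2\le K2^{-J/2}\le CKN^{-1/32}.$$

When $G=1$ we have $(\widetilde\Sigma+\tau I)^{-1}\preceq2A^{-1}$. By (4.3), $\mathrm E|(Q-P)[h^2]|^2\le K^4/n$. Both assertions follow from Markov's inequality. ■

### 4.4 Proof of Theorem 2.3

We have $\widehat V_\lambda\in[0,1]$, $D_\lambda(h)\le1$ and $F_\lambda(w)\ge0$. The statement is therefore trivial for $\lambda N\log N<1$, and we may assume that $\tau/\lambda\le C_0\log^2N$.

We work on the event that Proposition 2.2 holds for both $h$ and $w^\top x$, and that $|\widehat s-\mathrm E[y^2]|\le N^{-1/4}$. This event does not depend on $\lambda$ and has the required probability. Let

$$\Psi=b^\top(\widetilde\Sigma+\lambda I)^{-1}b=\max_v\big\{2b^\top v-Q[(v^\top x)^2]-\lambda\|v\|^2\big\}.$$

**Comparison with $P$.** Taking $v=w$ gives

$$\Psi\ge\mathrm E[y^2]-F_\lambda(w)-K^2N^{-1/4}.\tag{4.10}$$

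For the opposite direction suppose that $D_\lambda(h)\ge0$, since otherwise the lower bound in the theorem is trivial. Write $b=b_1+b_2$, where

$$b_1=P[(y-h)x]+Q[hx],\qquad b_2=(P-Q)[hx].$$

In the variational formula for $b_1$, complete separately the square involving $\lambda$ and the square involving $Q$. This yields

$$b_1^\top(\widetilde\Sigma+\lambda I)^{-1}b_1\le\lambda^{-1}\|P[(y-h)x]\|^2+Q[h^2]\le\mathrm E[y^2]-D_\lambda(h)+K^2N^{-1/4}.$$

The right side is at most $2K^2$. Since $\widetilde\Sigma+\lambda I\succeq(\lambda/\tau)(\widetilde\Sigma+\tau I)$, we also have

$$b_2^\top(\widetilde\Sigma+\lambda I)^{-1}b_2\le C_0K^2N^{-1/30}\log^2N.$$

The triangle inequality gives

$$\Psi\le\mathrm E[y^2]-D_\lambda(h)+CK^2N^{-1/70}.\tag{4.11}$$

**Extrapolation.** For $\sigma\ge0$ put $v=\tau/(\sigma+\tau)\in(0,1]$. Then $\sigma+\lambda=(\sigma+\tau)(1-\kappa v)$. By (2.2), $q(v)/(\sigma+\tau)$ approximates $1/(\sigma+\lambda)$ with relative error at most

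$$\rho=\frac1{T_k(2/\kappa-1)}=\frac1{\cosh(2k\operatorname{artanh}\sqrt{\lambda/\tau})}\le\min\big\{1,\ 2e^{-c\sqrt{\lambda N\log N}}\big\}.$$

By the spectral theorem, the number $\Phi=\sum_{l=1}^kq_{l-1}\tau^{l-1}b^\top(\widetilde\Sigma+\tau I)^{-l}b$ lies between $(1-\rho)\Psi$ and $(1+\rho)\Psi$. Together with (4.10) and (4.11), this gives

$$D_\lambda(h)-\rho-CK^2N^{-1/70}\le\mathrm E[y^2]-\Phi\le F_\lambda(w)+\rho+K^2N^{-1/4},$$

where the first inequality is asserted only when $D_\lambda(h)\ge0$.

**Sampling error.** The coefficients of $T_k(2v-1)$ alternate in sign, so their absolute values add up to $T_k(3)\le6^k$. Expanding $(1-\kappa v)^{-1}$ as a geometric series shows that $|q_l|\le2\cdot6^k$. Proposition 2.2(i) then gives

$$\Big|\sum_{l=1}^kq_{l-1}200^{\,l-1}\widehat u_l-\Phi\Big|\le1200^kN^{-1/20}\le CN^{-1/40}.$$

Finally, $\lambda<\tau$ implies $N^{-1/70}\le e^{-c\sqrt{\lambda N\log N}}$ for small enough $c$. Projection onto $[0,1]$ preserves both bounds. ■

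### 4.5 Proof of Theorem 2.4

**The upper bound.** Let $N$ be the integer part of the stated upper bound. If $\lambda\ge\tau$, apply Proposition 2.1.

Otherwise apply Theorem 2.3 with $w=w_\lambda$ and $h=w_\lambda^\top x$, for which $\|h\|_4\le K+1$. Since $\log(1/\lambda)\le\lambda^{-1/2}$, we have $N\ge\lambda^{-1/2}$. Therefore $\lambda N\log N\ge\frac14C_K\log^2(1/\varepsilon)$, and the error is at most $\varepsilon$ when $C_K$ is large enough.

**Two priors.** The next two lemmas are an explicit version of the moment matching method of [18].

**Lemma 4.3.** *Let $k$ be an integer and $1\le\beta\le k$. There are probability measures $\pi_0,\pi_1$ on $\{0\}\cup[1,3k^2/\beta^2]$ with mean one and equal moments up to order $k$, such that*

$$(\pi_0-\pi_1)\Big[\frac t{1+t}\Big]\ge e^{-8\beta},\qquad(\pi_0-\pi_1)[\mathbf 1_{t>0}]\ge e^{-8\beta}.$$

*Proof.* For $0\le i\le k$ let $s_i=2+(k/\beta)^2\sin^2(i\pi/2k)$, so that $s_i\ge2+i^2/\beta^2$. Let $\phi_i$ be the Lagrange basis for these nodes. The signed measure $\sigma=\delta_1-\sum_i\phi_i(1)\delta_{s_i}$ annihilates polynomials of degree at most $k$.

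The sign of $\phi_i(1)$ is $(-1)^i$, which is also the value of $T_k(1-2\beta^2(t-2)/k^2)$ at $s_i$. Hence

$$\sum_i|\phi_i(1)|=T_k(1+2\beta^2/k^2)\le e^{2\beta}.$$

The positive and negative parts of $\sigma$ thus have a common mass of at most $e^{2\beta}$. Normalize them to probability measures $\omega_0$ and $\omega_1$.

Let $a\in\{0,1\}$, and let $\psi$ interpolate $1/(a+t)$ at the nodes. The polynomial $1-(a+t)\psi(t)$ vanishes at the nodes and equals one at $-a$. Consequently

$$\sigma\Big[\frac1{a+t}\Big]=\frac1{1+a}\prod_i\frac{s_i-1}{s_i+a}\ge\frac12\exp\Big(-\sum_i\frac2{1+i^2/\beta^2}\Big)\ge\frac12e^{-2-\pi\beta}.$$

It follows that $(\omega_0-\omega_1)[1/(a+t)]\ge e^{-8\beta}$. The measures $\pi_i=t^{-1}\omega_i+(1-\omega_i[1/t])\delta_0$ have all the required properties. ■

Let $p\eta\le1/2$, and let $\mu_0$ be a fixed measure of mass $1-p\eta$ on the sample space. For $t\in[0,\infty)^p$ define

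$$P_t=\frac1{M_t}\Big(\mu_0+\eta\sum_{j=1}^pt_j\delta_{(e_j,1)}\Big),\qquad M_t=1+\eta\sum_j(t_j-1)\ge\frac12 .$$

**Lemma 4.4.** *Draw $t$ from $\pi_i^{\otimes p}$, and then draw $N$ observations from $P_t$. If $N\le\beta^2/(131\eta k)$, the laws of the sample for $i=0$ and $i=1$ are within $p2^{-k}+4/N$ in total variation.*

*Proof.* A Poisson process of intensity $4NM_tP_t$ has at least $N$ points, except with probability at most $2/N$. It can therefore be used to simulate the sample.

This process is the sum of a part that does not depend on $t$ and of $p$ independent counts with means $4N\eta t_j\le U:=k/(4e)$. Expand the Poisson probabilities in powers of the mean and use the matching moments. The two mixed laws of one count are then within

$$\sum_{l>k}\frac{(2U)^l}{l!}\le\sum_{l>k}2^{-l}=2^{-k}.$$

Summing over the $p$ counts proves the lemma. ■

Call $t$ *typical* if the averages over $j$ of $t_j$, $t_j/(1+t_j)$ and $\mathbf 1_{t_j>0}$ are all within $p^{-1/3}$ of their means. By Chebyshev's inequality, this fails with probability at most $Ck^2p^{-1/3}$.

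In each application below, $p$ is large and $2\log_2p\le k\le C\log p$. For $N=\lfloor\beta^2/(131\eta k)\rfloor$, both this probability and the bound of Lemma 4.4 are then below $1/20$. We obtain the following conclusion:

**(L)** *With at most $\beta^2/(131\eta k)$ observations, no test identifies $i$ with probability $2/3$ for every $t$ that is typical under $\pi_i$.*

**The lower bound.** Taking $x=0$ and a Bernoulli response gives $N^*\ge c/\varepsilon^2$.

Next suppose that $\lambda^{1/4}\le\varepsilon\le\varepsilon_0$. Choose

$$p=\lfloor1/(2\lambda)\rfloor,\quad\eta=\lambda,\quad k=\lceil2\log_2p\rceil,\quad e^{-8\beta}=16\varepsilon,\quad\mu_0=(1-p\lambda)\delta_{(0,0)}.$$

For small $\varepsilon_0$ we have $1\le\beta\le k$ and $p^{-1/3}\le\varepsilon/2$. As in Example A, $|r_\lambda|\le1$, and (2.3) gives

$$V_\lambda(P_t)=\lambda\sum_j\frac{t_j}{t_j+M_t}.$$

Replacing $M_t$ by one changes each fraction by at most $|M_t-1|$. For typical $t$, the value is therefore within $p^{-1/3}$ of $p\lambda\,\pi_i[t/(1+t)]$.

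Since $p\lambda\ge1/4$, these two centers differ by at least $4\varepsilon$. An estimator of accuracy $\varepsilon$ would identify $i$. By (L),

$$N^*\ge\frac{c\log^2(1/\varepsilon)}{\lambda\log(1/\lambda)}.$$

If $\lambda\le\varepsilon<\lambda^{1/4}\le\varepsilon_0$, use this bound at accuracy $\lambda^{1/4}$, which loses a factor of at most $16$. In the remaining cases, $\varepsilon<\lambda$ or $\lambda>\varepsilon_0^4$. The second term in the theorem is then at most $C/\varepsilon^2$. ■

### 4.6 Proof of Theorem 3.1

**The upper bounds.** Let $\gamma=\varepsilon^2/4$ and $N=\lfloor C_{\varepsilon,K}B^2/\log B\rfloor$. Consider the grid $\lambda=i\gamma/B^2$ for $1\le i\le\lceil1/\gamma\rceil$. For large $B$ it lies below $\tau$. For large $C_{\varepsilon,K}$, the error term of Theorem 2.3, with $K+1$ in place of $K$, is at most $\gamma$ on the grid.

Let $\widehat L$ be the positive part of the maximum of $\widehat V_\lambda-\lambda B^2$ over the grid. Define

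$$D^B(h)=\mathrm E[y^2]-\mathrm E[h^2]-2Ba,\qquad a=\|\mathrm E[(y-h)x]\|.$$

We claim that if $\|w\|\le B$ and $\|w^\top x\|_4,\|h\|_4\le K+1$, then with probability at least $2/3$,

$$D^B(h)-2\gamma\le\widehat L\le\mathrm E(y-w^\top x)^2+\gamma.\tag{4.12}$$

The upper bound follows directly from Theorem 2.3. For the lower bound we may assume that $D^B(h)\ge0$, so that $a/B\le1/(2B^2)$. The smallest grid point $\lambda\ge a/B$ satisfies $a^2/\lambda+\lambda B^2\le2Ba+\gamma$. Hence $D_\lambda(h)-\lambda B^2\ge D^B(h)-\gamma$, which proves (4.12).

For (i), take $w=w_B$ and $h=w_B^\top x$. Optimality of $w_B$ on the ball means that $w_B^\top\mathrm E[(y-h)x]=Ba$. Hence $D^B(h)=L_B$.

For (ii), the noise level equals $L_B$, and Jensen's inequality gives $\|w_B^\top x\|_4\le\|y\|_4\le1$. The same choice applies.

For (iii), accept when $\widehat L\le\gamma$. In the first case, (4.12) gives acceptance. In the second case, the minimax theorem provides a function $s$ with $|s|\le1$ and

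$$\mathrm E[sy]-B\|\mathrm E[sx]\|=\min_{\|w\|\le B}\mathrm E|y-w^\top x|\ge\varepsilon .$$

The function $h=y-\varepsilon s$ has $\|h\|_4\le2$ and $D^B(h)\ge\varepsilon^2$. Thus $\widehat L\ge2\gamma$, and the test rejects.

**The lower bounds.** We use (L) with $\beta=1$, $k=\lceil5\log_2B\rceil$, $\eta=1/(2p)$ and $p$ of order $B^2$. It rules out tests with $cB^2/\log B$ observations.

For (i) and (iii), let $\mu_0=\frac12\delta_{(0,0)}$. Put $\varsigma_i=\pi_i[\mathbf 1_{t>0}]$, so that $\varsigma_0-\varsigma_1\ge e^{-8}$, and let $p=\lfloor2B^2/(\varsigma_0+\varsigma_1)\rfloor$.

For $t$ typical under $\pi_1$, at most $B^2$ coordinates are nonzero. Their indicator vector predicts $y$ exactly, so $L_B=0$.

For $t$ typical under $\pi_0$, there are $p'\ge(1+c)B^2$ nonzero coordinates, each with probability at least $1/(4p)$. Every $w$ with $\|w\|\le B$ then satisfies

$$\mathrm E|y-w^\top x|\ge\frac{p'-B\sqrt{p'}}{4p}\ge c',$$

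where $c'>0$ is universal, and so $L_B\ge c'^2$. In both cases the residual of $w_B$ lies in $[0,1]$. For small $\varepsilon_0$, solving (i) or (iii) would identify $i$.

For (ii), let $p=\lfloor B^2\rfloor$ and $\mu_0=\eta\sum_j\delta_{(e_j,-1)}$. The regression function is linear with coefficients $(t_j-1)/(t_j+1)$, so its norm is at most $B$. The noise level is

$$\frac{2}{pM_t}\sum_j\frac{t_j}{1+t_j}.$$

For large $B$, its typical values under the two priors differ by at least $e^{-8}$. Solving (ii) would again identify $i$. ■
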